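\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cO}{\mathcal{O}}

\title{\bf Wind Direction from Uncalibrated Angular Sensors:\\
A Short Proof of Generic Local Observability in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An insect or small robot that follows an odor has to infer the wind direction from angles, measured by sensors whose gains and offsets it may not know. For a planar model with linear drag, van Breugel showed by computer algebra that the wind direction is nevertheless locally observable at generic states. This paper proves that result by hand, from the same measurements and derivatives up to second order, for wind whose speed and direction change at unknown constant rates. When velocities are expressed in units of thrust, the airspeed and drift sensors can each be inverted explicitly, and the Jacobian computation of rank 17 reduces to the fact that a plane vector parallel to two independent vectors is zero. The method also shows that, within this list of derivatives, all three sensors, both thrusts and a rotation of the body are generically needed. It covers the variant in which the direction of acceleration is sensed with a known offset, and it gives an explicit formula when the wind is known to be constant.
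\end{abstract}

\section{Introduction}

Animals that search for the source of an odor usually steer by the wind \cite{Baker}. In flight they feel only the motion of the air relative to the body, and their own velocity has to be separated from it. Methods that combine optic flow with calibrated air velocity sensors can do this \cite{Rutkowski}. The task is harder for an agent that measures only directions and knows neither its sensor constants nor the strength of its muscles.

Van Breugel \cite{vB} posed this problem for a planar agent, called a \emph{fly}, that senses its orientation, its airspeed angle and its drift angle. The main result of \cite{vB} is that the wind direction is generically locally observable with no calibration at all, provided that the fly rotates and uses both forward and lateral thrust. The proof forms Lie derivatives up to second order in SymPy and evaluates the rank of their Jacobian, with respect to 19 unknowns, at a point whose coordinates are primes. Later work built estimators from the same three angles \cite{vBJH} and quantified observability numerically along trajectories \cite{Cellini}. We know of no proof of the uncalibrated result other than the original computation.

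This paper gives a proof that needs no computer. The ratio of a sensor's responses to the two thrusts contains neither its gain nor its offset, and this lets us invert each sensor separately (Lemma~\ref{lem}). Two equations are then left. We examine them at a state where the wind turns together with the fly, so that both concern the same acceleration vector (Theorem~\ref{thm:main}). Together with the change of units in Sec.~\ref{sec:units}, these two steps are the whole proof. The other results recover the accompanying claims of \cite{vB} on necessary conditions, complete calibration and inertial sensing.

Several ingredients are borrowed. The model, the rank test and the observation that speed, mass and inertia have no measurable scale are from \cite{vB}. Passing to variables that are invariant under such symmetries is standard in self-calibration \cite{Martinelli}, as is finding a generic rank at a single point \cite{Sedoglavic}. Recovering the length of a vector from the response of its direction to a maneuver is the principle of bearings-only ranging \cite{Nardone}.

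\section{System Model}

Let the subscripts $1$ and $2$ denote the forward and lateral body axes. The fly has ground velocity $v$, orientation $\phi$ and angular velocity $\omega=\dot\phi$. The wind has speed $w$ and direction $\zeta$. Its direction in the body frame is $\theta=\zeta-\phi$, and the air velocity is $a=v-w(\cos\theta,\sin\theta)$. With controls $u_1,u_2,u_\phi$, the dynamics of \cite{vB} are
\begin{equation}\label{eq:dyn}
\begin{aligned}
\dot v_1&=\omega v_2+(k_{m1}u_1-C_1a_1)/m,\\
\dot v_2&=-\omega v_1+(k_{m3}u_2-C_2a_2)/m,\\
\dot\omega&=(k_{m2}u_1+k_{m4}u_\phi-C_\phi\omega)/I.
\end{aligned}
\end{equation}
The wind unknowns in \cite{vB} are $w,\zeta,\dot w,\dot\zeta$. Accordingly, $\dot w$ and $\dot\zeta$ are unknown constants here.

\subsection{Sensor measurements}

The orientation, airspeed and visual sensors report
\begin{equation}\label{eq:sensors}
h_o=k_{s1}\phi,\qquad h_a=k_{s2}\,a_2/a_1+k_{s3},\qquad h_v=k_{s4}\,v_2/v_1+k_{s5}.
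\end{equation}
All parameters are constant, and are unknown unless stated otherwise. We assume throughout that $m,I,w>0$, and that $k_{m1}$, $k_{m3}$, the sensor gains and the denominators of the sensors in use are nonzero. In particular, \eqref{eq:sensors} presupposes nonzero airspeed and ground speed.

Write $L_1,L_2,L_\phi$ for the Lie derivatives along the vector fields that multiply $u_1,u_2,u_\phi$. A prime denotes the Lie derivative along the passive dynamics, that is, the time derivative with all controls off.

\subsection{Velocities in units of thrust}\label{sec:units}

Put $b_1=k_{m1}/m$, $b_2=k_{m3}/m$, and
\begin{gather*}
p_j=v_j/b_j,\quad q_j=a_j/b_j,\quad c_j=C_j/m,\quad \lambda=C_\phi/I,\quad \rho=b_2/b_1,\\
\sigma=\dot w/w,\quad \nu=\dot\zeta-\omega,\quad K_a=\rho k_{s2},\quad K_v=\rho k_{s4}.
\end{gather*}
The 17 quantities
\[
X=(p_1,p_2,q_1,q_2,\omega,\rho,c_1,c_2,\lambda,\sigma,\nu,K_a,k_{s3},K_v,k_{s5},\phi,k_{s1}),
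\]
together with $b_1,m,I,k_{m2},k_{m4}$, are local coordinates for all the unknowns.

Both $h_v$ and $h_a$ now have the form $h=Kr+k$ with $r=y_2/y_1$, where $y=p$ or $y=q$. We call them the \emph{ratio sensors}. Since $L_1y=(1,0)$ and $L_2y=(0,1)$,
\begin{equation}\label{eq:ratio}
L_1h=-Kr/y_1,\qquad L_2h=K/y_1,\qquad h'=Kr'=K\,(y\times y')/y_1^2,
\end{equation}
where $x\times y=x_1y_2-x_2y_1$.

With $\alpha=\rho\omega$ and $\beta=\omega/\rho$, the passive dynamics are $\omega'=-\lambda\omega$ and
\begin{equation}\label{eq:p1}
p'=(\alpha p_2-c_1q_1,\ -\beta p_1-c_2q_2).
\end{equation}
When $\lambda=0$ the coefficients are constant, so that
\begin{equation}\label{eq:p2}
p''=(\alpha p_2'-c_1q_1',\ -\beta p_1'-c_2q_2').
\end{equation}
The wind is represented by $z=p-q$, or by the nonzero complex number $Z=z_1+i\rho z_2=we^{i\theta}/b_1$. It satisfies
\begin{equation}\label{eq:wind}
\tan\theta=\rho z_2/z_1,\qquad Z'=(\sigma+i\nu)Z,\qquad Z''=(-\nu^2+2i\sigma\nu+i\lambda\omega)Z.
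\end{equation}
Given $z$ and $\rho$, prescribing $(\sigma,\nu)$ is therefore the same as prescribing $z'$.

\section{Nonlinear Observability (a review)}

The rank test of Hermann and Krener \cite{HK} is used in the form given in \cite{vB}. A quantity $f$ is \emph{observable} from a list of functions at a point if $df$ lies in the span of their differentials there. Equivalently, every first order variation $\delta$ of the unknowns that fixes the entries of the list has $\delta f=0$. On an open set where the list has constant rank, this says that $f$ is locally a function of the entries. The lists are
\begin{equation}\label{eq:O}
\cO^1=\{h,\ h',\ L_1h,\ L_2h\},\qquad
\cO^2=\cO^1\cup\{h'',\ (L_1h)',\ (L_2h)'\},
\end{equation}
where $h$ runs over the sensors. To omit thrust $j$ means to omit the entries that contain $L_j$.

The orientation sensor contributes three entries that are not identically zero,
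\begin{equation}\label{eq:ho}
h_o=k_{s1}\phi,\qquad h_o'=k_{s1}\omega,\qquad h_o''=-\lambda h_o',
\end{equation}
and each ratio sensor contributes seven. Thus $\cO^2$ has 17 entries.\footnote{This follows the definition of $\cO^2$ in Sec.~III of \cite{vB}. Eqn.~(15) there is printed without $h''$, which would leave only 14 nonzero entries, whereas the rank reported for it is 17. Theorem~\ref{thm:nec} shows that $h''$ cannot be left out.}

A statement holds \emph{generically} if it holds off the zero set of a nonzero polynomial, and hence on an open dense set of full measure. The entries of $\cO^2$ are rational functions of $X$, and so are the coefficients of $d\zeta=d\phi+d\theta$. If some of these differentials are independent at one point, then a minor is a nonzero rational function, and they are independent generically. The test point need not be physically realistic: the conclusion still holds at almost every state with positive drag coefficients.

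We will use test points with $\lambda=\sigma=\nu=0$. By \eqref{eq:wind}, $z'=z''=0$ at such a point, and $Z''$ is quadratic in $(\sigma,\nu)$ as long as $\lambda=0$. So at such a point
\begin{equation}\label{eq:key}
q'=p',\qquad q''=p'',\qquad\text{and}\qquad \delta q''=\delta p''\ \text{ whenever }\delta\lambda=0.
\end{equation}

\section{Analysis}

\subsection{Wind direction from vision and airspeed}

\subsubsection{Calibrated systems}

The calibrated case shows how \eqref{eq:ratio} is used. Nothing later depends on it.

\begin{proposition}
Let all parameters be known. With lateral thrust alone, $v,\phi,\omega,w,\zeta$ are observable from $\cO^1$, and $\dot w,\dot\zeta$ from $\cO^2$. The same holds with forward thrust alone where $v_2a_2\ne0$. With no thrust, $\zeta$ is observable from $\cO^1$ where $C_1v_2/v_1\ne C_2a_2/a_1$.
\end{proposition}

\begin{proof}
The sensors give $\phi$, $\omega$, $r_v=p_2/p_1$ and $r_a=q_2/q_1$. By \eqref{eq:ratio}, $y_1=K/L_2h$, and also $y_1=-Kr/L_1h$ if $r\ne0$. This gives $p$, $q$ and $Z$, and differentiating gives $Z'$. With no thrust, \eqref{eq:p1} yields
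$r_v'=-\beta-\alpha r_v^2+(c_1r_v-c_2r_a)\,q_1/p_1$.
This determines $q_1/p_1$, hence $z/p_1$, and hence $\theta$ modulo $\pi$.
\end{proof}

\subsubsection{Uncalibrated systems}

\begin{lemma}\label{lem}
Consider a ratio sensor at a point where $y\times y'\ne0$. Its six entries other than $h''$ determine $K,k,y,y'$ as smooth functions. Given these, $h''$ and $y\times y''$ determine each other.
\end{lemma}

\begin{proof}
By \eqref{eq:ratio}, $r=-L_1h/L_2h$, and the quotient rule gives $r'\neq0$ from the four thrust entries. Then
\[
K=h'/r',\qquad k=h-Kr,\qquad y=\frac{K}{L_2h}\,(1,r),
\]
and differentiating the last formula gives $y'$. Finally, $y\times y''=(y\times y')'=(y_1^2h''+2y_1y_1'h')/K$.
\end{proof}

\paragraph{Constant wind.}
If the wind is known to be constant, the lemma already yields a formula. Here $Z'=-i\omega Z$, that is, $z'=(\alpha z_2,-\beta z_1)$. Suppose that $\omega z_1z_2(p\times p')(q\times q')\ne0$, and fix signs by taking $k_{m1},k_{m3}>0$. The lemma gives $z$ and $z'$, and then
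\begin{equation}\label{eq:closed}
\rho=\sqrt{-\frac{z_1z_1'}{z_2z_2'}},\qquad
\omega=\frac{z_1'}{\rho z_2},\qquad
\zeta=\omega\,\frac{h_o}{h_o'}+\arg(z_1+i\rho z_2)\pmod{2\pi}.
\end{equation}

\paragraph{Dynamic wind.}
The following is the main result of \cite{vB}.

\begin{theorem}\label{thm:main}
For the model \eqref{eq:dyn}--\eqref{eq:sensors} with all parameters unknown, $\cO^2$ generically has rank $17$ and every coordinate of $X$ is observable. In particular $\zeta$, $\dot\zeta$ and $k_{s1},\dots,k_{s5}$ are generically observable.
\end{theorem}

\begin{proof}
It suffices to find one point at which a variation of $X$ that fixes the 17 entries must vanish. Let $X_*$ be the point with $k_{s1}=K_a=K_v=1$, zero offsets, and
\[
\lambda=\sigma=\nu=\phi=0,\quad \omega=\rho=1,\quad (c_1,c_2)=(1,-1),\quad p=(3,2),\quad q=(1,4).
\]
By \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:key}, $p'=q'=(1,1)$ and $p''=q''=0$. No two of $p$, $q$ and $(1,1)$ are parallel.

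Let $\delta$ fix the entries. By \eqref{eq:ho} it fixes $\lambda$ and $\phi$. By Lemma~\ref{lem} it fixes $p,q,p',q'$ and $K_a,k_{s3},K_v,k_{s5}$. Varying \eqref{eq:p1} gives $\delta c_1=2\,\delta\alpha$ and $\delta c_2=-\tfrac34\delta\beta$, and then \eqref{eq:p2} gives
\begin{equation}\label{eq:dp}
\delta p''=(\delta\alpha-\delta c_1,\ -\delta\beta-\delta c_2)=-(\delta\alpha,\ \tfrac14\delta\beta).
\end{equation}
By the lemma and \eqref{eq:key}, the entries $h_v''$ and $h_a''$ say that
\begin{equation}\label{eq:two}
p\times\delta p''=0,\qquad q\times\delta p''=0.
\end{equation}
Hence $\delta p''=0$. So $\delta$ fixes $\alpha,\beta,c_1,c_2$, and with them $\omega=\sqrt{\alpha\beta}$ and $\rho=\sqrt{\alpha/\beta}$. It then fixes $\sigma+i\nu=Z'/Z$ and $k_{s1}=h_o'/\omega$. Thus $\delta X=0$.
\end{proof}

\paragraph{What cannot be omitted.}
The same test point yields the requirements reported in \cite{vB}.

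\begin{theorem}\label{thm:nec}
In the setting of Theorem~\ref{thm:main}, $\zeta$ is unobservable
\begin{enumerate}
\item[(a)] generically, if either thrust, any one sensor, or the entry $h_v''$ is omitted from $\cO^2$;
\item[(b)] from $\cO^2$, wherever $\omega=0$ and $\phi\ne0$;
\item[(c)] from $\cO^1$, wherever $a_2\,(v\times a)\ne0$, even if the wind is known to be constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Every sublist of $\cO^2$ has independent differentials at $X_*$. If a variation at $X_*$ fixes the sublist and changes $\zeta$, they remain independent when $d\zeta$ is added, and this then holds generically. Three kinds of variation cover all the cases.

First, varying $\phi$ alone changes $\zeta$ and no entry except $h_o$.

Second, by Theorem~\ref{thm:main} some variation changes $h_v''$ and no other entry. It fixes $\phi$ and $z=(2,-2)$, and satisfies \eqref{eq:dp} and only the second equation of \eqref{eq:two}. After scaling, $\delta p''=q$, so $(\delta\alpha,\delta\beta)=(-1,-16)$. This changes $\rho$, and hence $\zeta$ by \eqref{eq:wind}.

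Third, for $j=1$ or $2$ and $s$ near $1$, multiply $q_j$ and $q_j'$ by $s$ and divide $c_j$ by $s$. The change in $q_j'$ is made through $\sigma,\nu$. Rescale $K_a$ so as to preserve $h_a$. By \eqref{eq:p1} and \eqref{eq:p2}, $p,p',p''$ are unchanged, and \eqref{eq:key} gives $\delta q''=0=q''$. To first order, then, $q_j,q_j',q_j''$ are multiplied by one factor, which $K_a$ absorbs. By \eqref{eq:ratio}, only $L_jh_a$ and $(L_jh_a)'$ can change. Exactly one component of $z$ changes, so $\zeta$ does.

(b) Take $\delta\phi=\phi$ and $\delta k_{s1}=-k_{s1}$. When $\omega=0$ this fixes \eqref{eq:ho}, and $\delta\zeta=\phi$.

(c) Multiply $q$ and $K_a$ by $s$, and shift $k_{s3}$ so as to preserve $h_a$. By \eqref{eq:ratio}, only $h_v'$ and $h_a'$ can change. Restoring them amounts to prescribing $p\times p'$ and $q\times p'$. This can be done through $c_1,c_2$, because $p\times q\ne0$ and $q_1q_2\ne0$. Meanwhile the direction of $z=p-sq$ changes to first order. Since $\sigma,\nu,\omega$ are untouched, a constant wind stays constant.
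\end{proof}

\paragraph{Angular velocity sensors and complete calibration.}
Let $g=k_{s6}\omega+k_{s7}$ be an uncalibrated angular velocity sensor.

\begin{corollary}\label{cor}
If $g$ replaces $h_o$, then the first 15 coordinates of $X$, and hence $\theta$, are generically observable from $\cO^2$. If $g$ is added to the three sensors and $L_\phi g$ is added to $\cO^2$, then generically all unknowns are observable up to the three scales $b_1,m,I$, which are unobservable.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and \eqref{eq:ho}, $\lambda$ and the 14 entries of the ratio sensors are generically independent. They involve only the first 15 coordinates of $X$, so they determine these locally. The sensor $g$ supplies $\lambda=-g''/g'$, which proves the first claim. Further,
\[
k_{s6}=-\frac{g'}{\lambda\omega},\qquad k_{s7}=g-k_{s6}\omega,\qquad
\frac{k_{m2}}{I}=\frac{L_1g}{k_{s6}},\qquad \frac{k_{m4}}{I}=\frac{L_\phi g}{k_{s6}}.
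\]
With $X$ and these four quantities fixed, no entry depends on the remaining coordinates $b_1,m,I$.
\end{proof}

\subsection{Wind direction from acceleration and airspeed}

In the inertial variant of \cite{vB}, $h_v$ is replaced by
\[
h_n=k_{s4}\,\dot v_2/\dot v_1+k_{s5}=K\,n_2/n_1+k_{s5},\qquad n=p'+u,\quad K=\rho k_{s4},
\]
and $u=(u_1,u_2)$ is treated as a pair of measured constants. Now $\cO^2$ has 19 entries. They are rational in 20 coordinates, namely $X$, $u$ and $\kappa=k_{m2}/I$. Put $\tau=\kappa/\omega$.

\begin{theorem}\label{thm:inertial}
In the inertial variant the following hold generically, and also generically among states of zero ground speed.
\begin{enumerate}
\item[(a)] $\cO^2$ has rank $19$, and $\zeta$ is unobservable.
\item[(b)] All 20 coordinates, and hence $\zeta$, are observable if $k_{s5}$ is known or if $L_1(h_o')$ is added to $\cO^2$. If instead $g$ replaces $h_o$, then $\theta$ is observable.
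\item[(c)] Even with $k_{s5}$ known, $\zeta$ is unobservable if either thrust or any of $h_o,h_a,h_n$ is omitted from $\cO^2$.
\end{enumerate}
Theorem~\ref{thm:nec}(b) also remains true, whether or not $k_{s5}$ is known.
\end{theorem}

\begin{proof}
Take unit gains, zero offsets, and
\[
\lambda=\sigma=\nu=\phi=\kappa=0,\quad \omega=\rho=1,\quad (c_1,c_2)=(1,0),\quad p=u=0,\quad q=(-1,1).
\]
Then $n=q'=(1,0)$, $n'=q''=(-1,-1)$ and $n''=(0,1)$. Let $\delta$ fix the 19 entries. By \eqref{eq:ho}, Lemma~\ref{lem} and \eqref{eq:key}, it fixes $\lambda,\phi,u,q,q',K_a,k_{s3}$, and $q\times\delta n'=0$. We may therefore hold $\lambda,u,q,q'$ at the values above. Then \eqref{eq:p1}, \eqref{eq:p2} and the derivative of \eqref{eq:p2} read
\begin{equation}\label{eq:n}
n=(\alpha p_2+c_1,\,-\beta p_1-c_2),\quad n'=(\alpha n_2-c_1,\,-\beta n_1),\quad n_2''=-\beta n_1'-c_2q_2''.
\end{equation}
Write $h=h_n$, $r=n_2/n_1$ and $\mu=n_1'/n_1$. Differentiating $n_2=rn_1$ and using \eqref{eq:n} gives
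\begin{equation}\label{eq:r}
r'=-\beta-\mu r,\qquad r''=-\beta\mu-2\mu r'-(c_2q_2''+rn_1'')/n_1.
\end{equation}
By \eqref{eq:p1}, $L_1n=(\tau\alpha p_2-c_1,\,-\beta-\tau\beta p_1)$ and $L_2n=(\alpha,-c_2)$. With $S=\beta p_1+\alpha rp_2$, it follows that
\begin{equation}\label{eq:Ln}
\begin{aligned}
n_1L_1h&=K(c_1r-\beta-\tau S), &\qquad n_1\big((L_1h)'+\mu L_1h\big)&=c_1h'-K\tau S',\\
n_1L_2h&=-K(c_2+\alpha r), & n_1\big((L_2h)'+\mu L_2h\big)&=-\alpha h'.
\end{aligned}
\end{equation}
At the test point $r=S=L_2h=0$, $S'=1$ and $\mu=r'=r''=L_1h=-1$. Put $t=\delta r$. From \eqref{eq:r},
\[
\delta r'=t-\delta\beta,\qquad \delta r''=\delta\beta+\delta\mu+2\,\delta r'+\delta c_2.
\]
Fixing the seven entries of $h$ now gives, in order,
\[
\begin{array}{ll@{\qquad\qquad}ll}
1.\ h: & \delta k_{s5}=-t, & 5.\ (L_2h)': & \delta\alpha=0,\\
2.\ h': & \delta K=t-\delta\beta, & 6.\ h'': & \delta\mu=0,\\
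3.\ L_2h: & \delta c_2=-t, & 7.\ (L_1h)': & \delta\tau=-\delta c_1.\\
4.\ L_1h: & \delta n_1=0,
\end{array}
\]
Thus $\delta n_1'=0$, and $q\times\delta n'=0$ forces $\delta n_2'=0$. By \eqref{eq:n}, $\delta c_1=t$, $\delta\beta=0$ and $\delta p=(0,-t)$. Hence $\omega,\rho,k_{s1}$ are fixed, and $\delta z'=\delta n=(0,t)$ determines $\delta\sigma,\delta\nu$.

So $\delta$ is determined by $t$. A nonzero $\delta$ exists, since there are 19 conditions on 20 coordinates, and it satisfies
\[
\delta k_{s5}=\delta\tau=\delta\tan\theta=-t\ne0,\qquad \delta\phi=0.
\]
The rank is therefore 19, and adding any one of $k_{s5},\tau,\zeta$ raises it to 20. This proves (a), and the first part of (b) because $\tau=L_1(h_o')/h_o'$. The sensor $g$ supplies both $\lambda$ and $\tau=-\lambda L_1g/g'$. These, $u$ and the 14 entries of $h_a,h_n$ are 18 generically independent functions of the 18 coordinates other than $\phi,k_{s1}$. This proves the rest of (b).

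For (c) we give variations at the test point, as in Theorem~\ref{thm:nec}(a). Vary $\alpha,\beta,c_1,K$, adjusting $\sigma,\nu,k_{s1}$ to preserve $q'$ and $h_o'$. By \eqref{eq:n}--\eqref{eq:Ln}, $h=L_2h=0$ and
\begin{gather*}
h'=h''=-K\beta,\qquad L_1h=h'/c_1,\qquad (L_1h)'=h'+L_1h,\\
(L_2h)'=-\alpha h'/c_1,\qquad q\times n'=c_1(1+\beta).
\end{gather*}
The direction $(1,0,0,0)$ changes only $(L_2h)'$, and the direction $(1,-2,1,2)$ changes only $L_1h$ and $(L_1h)'$. Both change $\rho$ and fix $z=(1,-1)$, so both change $\zeta$. Next, since $c_2=0$, varying $q_2$ alone changes $\zeta$ and only entries of $h_a$. The variations used earlier for $h_o$ and for $\omega=0$ apply unchanged. Finally, the test point has $v=0$, so the minors involved are not identically zero on the set $v=0$.
\end{proof}

Table~\ref{tab} collects the ranks. Its first three rows agree with the values computed in \cite{vB}.

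\begin{table}[ht]
\centering
\caption{Generic rank of $\cO^2$, without and with $\zeta$ added. The wind direction is generically observable when the two agree.}
\label{tab}
\smallskip
\begin{tabular}{lllccc}
\toprule
Third sensor & Thrusts & Known parameters & Rank & With $\zeta$ & Theorem\\
\midrule
visual & one & none & 13 & 14 & \ref{thm:nec}\\
visual & both & none & 17 & 17 & \ref{thm:main}\\
inertial & both & none & 19 & 20 & \ref{thm:inertial}\\
inertial & both & $k_{s5}$ & 19 & 19 & \ref{thm:inertial}\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The proof assigns a role to each requirement found in \cite{vB}. The two thrusts turn each ratio sensor into a velocity sensor, with an unknown unit on each body axis. Rotation couples the axes, which reveals the ratio $\rho$ of the units and the true angular velocity. The angular velocity then calibrates the compass. In constant wind, $\rho$ and $\omega$ can be read from the apparent rotation of the wind, as in \eqref{eq:closed}. In dynamic wind that information is used up by $\dot w$ and $\dot\zeta$, and the two equations \eqref{eq:two} replace it.

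Like the computations they replace, Theorems~\ref{thm:main} and~\ref{thm:inertial} are local and generic, and they assume exact measurements. The necessary conditions concern the lists \eqref{eq:O}, and do not exclude that higher derivatives could compensate for a missing thrust or sensor. The three-dimensional extension mentioned in \cite{vB} and the design of an observer that tolerates noise are not treated here.

\end{document}
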